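# The Complexity of Zero-Sum Markov Games with Delayed Information Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in multi-agent reinforcement learning often learn the state and each other's moves only after a delay. Efficient algorithms are known for a delay of one step, but the complexity of zero-sum games with longer delays has remained open. We show that with a delay of two steps, it is already PSPACE-complete to distinguish a winning probability of 0.99 from one of 0.01. We then determine the cost of any delay. With $O$ private observations, $A$ actions and delay $D$, let $k=(OA)^{D-1}$. We compute an $\varepsilon$-optimal strategy for a game $G$ of horizon $H$ in time $\mathrm{poly}(|G|)(Hk/\varepsilon)^{O(k)}$. For $A\ge4$, an exponent of order $k$ is necessary: for running time under the Exponential Time Hypothesis, and for the number of memory states of the strategy unconditionally.

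## 1 Introduction

Zero-sum Markov games (Shapley, 1953) are the basic model of competitive reinforcement learning. When the state is visible, backward induction solves them efficiently, and optimal strategies need no memory. In networked control and real-time games, however, news of the state and of the opponent arrives late.

The standard model of such latency is *delayed sharing* (Witsenhausen, 1971), in which everything that happens becomes public after $D$ steps. For a single agent, a constant delay is harmless. The last revealed state and the agent's recent moves form a new Markov state, so planning remains polynomial (Katsikopoulos & Engelbrecht, 2003).

For several agents, the strongest guarantees we know are due to Liu & Zhang (2023). They compute and learn equilibria in quasi-polynomial time when the agents share information and their joint observations are informative about the state. They also prove PSPACE-hardness when either property is missing. Their algorithms need a third property: beliefs given the shared information must not depend on the strategies. This holds for $D=1$, but their examples with longer delays restrict which agents can influence the state. For general zero-sum games with $D\ge2$, recursive characterizations go back to Scarf & Shapley (1957), yet we know of neither an efficient algorithm nor a hardness result. This leaves the question:

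> *Does a **short delay** keep zero-sum Markov games **tractable**, as it does for a single agent?*

By "tractable" we mean solvable in polynomial or quasi-polynomial time for every constant delay. The answer is **negative** under standard complexity assumptions. Our contributions are as follows.

- We prove that approximating the value is PSPACE-complete for every fixed $D\ge2$. Hardness holds with deterministic transitions and no private observations, and also when joint observations identify the state exactly (Section 4.1).
- We give a planning algorithm whose exponent is $O(k)$, where $k=(OA)^{D-1}$. It is a fully polynomial approximation scheme for fixed $O,A,D$, and it does not need strategy-independent beliefs (Section 4.2).
- We show that this exponent is optimal up to a constant factor, both for time and for memory, whenever $A\ge4$ (Section 5).

## 2 Preliminaries

A game $G$ has $S$ states and horizon $H$. Each of its two players has $O\ge1$ observations and $A\ge2$ actions. The first state is drawn from $\mathbb P_0$. At step $h$, a pair $o_h=(o_h^1,o_h^2)\sim\mathbb O_h(\cdot\mid s_h)$ is drawn, and the players simultaneously choose $a_h=(a_h^1,a_h^2)$. Player 2 pays $r_h(s_h,a_h)\in[0,1]$ to player 1, and $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$. We call $e_h=(s_h,o_h,a_h)$ the *record* of step $h$. All tables are rational and listed explicitly, and $|G|$ is their total bit length. We write $[m]=\{1,\dots,m\}$.

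**Definition 1 ($D$-step delayed sharing).** When choosing $a_h^i$, player $i$ knows its own observations $o^i_{1:h}$, its own actions $a^i_{1:h-1}$, and the records $e_{1:h-D}$.

A game with $O=1$ is called *blind*. It is an ordinary Markov game that both players watch with a lag.

A strategy maps a player's information to a distribution over actions. Let $J(\pi^1,\pi^2)$ be the expected total reward. The game is finite and has perfect recall, so it has a value $\mathrm{val}(G)=\max_{\pi^1}\min_{\pi^2}J=\min_{\pi^2}\max_{\pi^1}J$. A strategy is *$\varepsilon$-optimal* if it guarantees this value up to $\varepsilon$. An *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) is a distribution over strategy pairs from which neither player gains more than $\varepsilon$ by switching to a fixed strategy.

An *$M$-state controller* is a strategy with $M$ memory states. At step $h$, it draws its action and next memory state from a distribution that depends only on $h$, its current memory state, $o_h^i$ and $e_{h-D}$.

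We also consider the model of Liu & Zhang (2023), in which states are never revealed.

**Definition 2 ($\gamma$-observable variant).** Only $(o_h,a_h)$ is shared after $D$ steps. For every $h$ and all state distributions $\nu,\nu'$, the induced laws of the joint observation $o_h$ are at $\ell_1$ distance at least $\gamma\|\nu-\nu'\|_1$.

Throughout, we write
$$n=D-1,\qquad k=(OA)^n .$$

## 3 Difficulties in Planning with Delayed Sharing

When $D=1$, every step starts from a public history. Each backup is then a one-shot Bayesian game, which is a small linear program. Three things change when $D\ge2$.

**i)** *The game does not split into subgames.* By the time $e_h$ is revealed, each player has made $n$ more moves that the opponent has not seen.

**ii)** *Beliefs depend on strategies.* To evaluate a public history, one needs the randomized rule by which each player chose those moves. We call this rule the player's *pending plan*. It is a vector with $k$ coordinates.

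**iii)** *Pending plans are linked over time.* A player starts on its next pending plan before the previous one has been exposed, and rewards can depend on both.

Every secret expires after $D$ steps, so one might expect these links to carry only recent information. We show next that they can carry $\Omega(k)$ numbers for the whole game, none of which is stored in the state.

## 4 Pending Plans as Memory

We first use pending plans to store a truth assignment. We then show that tracking them is enough for planning.

### 4.1 Hard Games from Three Observations

Fix $O\ge1$, $A\ge4$, $D\ge2$ and integers $q,b\ge1$ with $14q\le k$. Let $\psi$ be a closed quantified Boolean formula in prenex conjunctive normal form with $N=qb$ variables. Let $c\ge1$ be the least integer such that $\psi$ has at most $2^c$ clauses. Put
$$T=2D(2N+c+1),\qquad \eta=\frac1{k^2T},\qquad \theta=\frac{\eta^2}{2\cdot4^{b}} .$$
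We describe a *block* of $T$ steps. All private observations are independent and uniform.

**Speaking.** The steps $2D,4D,\dots,2D(2N+c)$ are *slots*. Outside slots, an action is read as a *letter* in $\Lambda_h=[A]$. In a slot, a fixed surjection reads it as a letter in $\Lambda_h=[\lfloor A/2\rfloor]$ together with a bit. Only the bit of the slot's speaker counts.

1. In the first $N$ slots, the players choose an assignment $\zeta$ in quantifier order. Player 1 speaks for existential variables and player 2 for universal ones.
2. In the next $c$ slots, player 2 names a clause through a fixed surjection from $\{0,1\}^c$.
3. In the last $N$ slots, player 1 announces an assignment $\zeta'$.

Each bit is public before the next slot. A small state can check whether $\zeta'$ satisfies the named clause. The task is to enforce $\zeta'=\zeta$ without storing $\zeta$.

**Signals.** For $h\ge D$, a player's *context* consists of its observations and letters at steps $h-n+1,\dots,h-1$, together with its observation at step $h$. Consider the pairs $(\omega,i)$ of a context $\omega$ and an index $i\in[\lfloor|\Lambda_h|/2\rfloor]$. Any $n$ consecutive steps contain at most one slot. Since $\lfloor A/2\rfloor\ge2A/5$ and $\lfloor A/4\rfloor\ge A/7$, there are at least $k/7\ge2q$ such pairs. For each $h$, select $2q$ of them and identify them with the coordinates of $\mathbb R^{2q}$.

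Suppose the player's context is $\omega$ and $(\omega,i)$ is selected. Its *signal* is the unit vector of $(\omega,i)$ if its letter is $2i-1$, and the negative of that vector if its letter is $2i$. In all other cases, and for $h<D$, the signal is zero. Write $\alpha_h$ and $\beta_h$ for the signals of players 1 and 2. Our first observation is:

- *Although successive contexts overlap, a player can give each signal any small conditional mean, exactly, by slightly tilting the distribution of its last letter.*

**Registers and Transfers.** Split $\zeta$ into $q$ groups of $b$ consecutive bits, and read them as binary fractions $v_1,\dots,v_q\in[0,1)$. Define $v'_1,\dots,v'_q$ from $\zeta'$ in the same way. View $\mathbb R^{2q}$ as $q$ *registers* of two coordinates each. Let $\phi_j(v)$ equal $\eta(v,v^2)$ in register $j$ and zero elsewhere. Set
$$t_j=2D(jb+1),\qquad t'_j=2D(N+c+jb+1).$$
These times fall $2D$ steps after the last bits of $v_j$ and $v_j'$, respectively. Register $j$ is *open* when $t_j\le h<t_j'$, and $\Pi_h$ is the projection onto the open registers. Let $u_h=\phi_j(v_j)$ if $h=t_j$, let $u_h=-\phi_j(v_j')$ if $h=t_j'$, and let $u_h=0$ otherwise. At step $h$, player 1 is charged the *transfer*
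$$\Delta_h=\langle\beta_h,\ \Pi_h\alpha_h-\Pi_{h-1}\alpha_{h-1}-u_h\rangle. \tag{1}$$
Thus player 2 bets on the change in player 1's signal. The delay enters through the second observation:

- *Player 2 has seen neither $\alpha_{h-1}$ nor $\alpha_h$ when it bets. If their means differ by $u_h$, every bet is fair.*

A truthful player 1 can therefore make the expected transfer zero by keeping the mean $\phi_j(v_j)$ in each open register. The third observation handles an untruthful one:

- *If player 2 keeps the mean of its bets constant on a register, player 1's signals cancel over time, and only the two announced values remain.*

Player 2 takes this mean to be $\eta(-v_j,\tfrac12)$, which is normal to the parabola at $v_j$. What remains is
$$\eta^2\big\langle(-v_j,\tfrac12),\ (v_j',v_j'^2)-(v_j,v_j^2)\big\rangle=\tfrac{\eta^2}{2}(v_j'-v_j)^2. \tag{2}$$
So any false announcement costs at least $\theta$ in expectation.

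**The Game $G_\psi$.** The *score* of a block is
$$Y=\theta\Big(\mathbf 1\{\zeta'\text{ satisfies the named clause}\}-\tfrac12\Big)-\sum_{h=1}^T\Delta_h .$$
Since $|\Delta_h|\le3$, we have $|Y|\le B:=3T+1$. The game $G_\psi$ consists of $R=\lceil160B^2/\theta^2\rceil$ consecutive blocks. Scores are accumulated in the state. The only reward is $1$, paid at the last step if the total score is positive.

**Remark (One late player suffices).** When $D=2$, the analysis of $G_\psi$ still holds if player 1 sees each record after one step. Only player 2 needs the longer delay; see Lemma B.2.

**Remark (Connection to scoring rules).** Identity (2) is the one behind the quadratic scoring rule (Brier, 1950), and the cancellation resembles potential-based reward shaping (Ng et al., 1999). Here the game need not hold $v_j$ and $v'_j$ at the same time. Between the two announcements, the players' mixed actions carry $v_j$.

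### 4.2 Planning with Pending Plans

**Plans and Openings.** We use the sequence form (Koller et al., 1994). Let $\Omega_j=([O]\times[A])^j$. A *plan of depth $j$* is a vector indexed by $\Omega_j$ of the form
$$x(o_1,a_1,\dots,o_j,a_j)=\prod_{l\le j}\kappa_l(a_l\mid o_1,a_1,\dots,o_l),$$
where the $\kappa_l$ are randomized decision rules. These plans form a polytope $X_j$. Indeed, $X_0=\{1\}$, and $x\in X_j$ if and only if $x\ge0$ and some $x^-\in X_{j-1}$ satisfies $\sum_ax(\omega,o,a)=x^-(\omega)$ for all $\omega,o$. The entries of any $x\in X_j$ sum to $O^j$.

Append $n$ unrewarded steps to the game. For $t\le H+1$, let $G_t(z)$ be the game started afresh at step $t$ with $s_t\sim\mathbb P_{t-1}(\cdot\mid z)$. Here $z=(s_{t-1},a_{t-1})$, and $z$ is a dummy symbol when $t=1$. The *opening* of a strategy in $G_t(z)$ is its plan for the first $n$ steps. For a record $e=(s,o,a)$ of step $t$, write
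$$e^i=(o^i,a^i),\quad z(e)=(s,a),\quad r(e)=r_t(s,a),\quad p(e)=\mathbb P_{t-1}(s\mid z)\,\mathbb O_t(o\mid s).$$

**Labels.** Let $Q=\lceil3H^2k^2/\varepsilon\rceil$. Let $\mathcal X\subseteq X_n$ contain the plans whose decision probabilities are multiples of $1/Q$. Let $\mathcal W$ contain the vectors in $[-2,H]^{\Omega_n}$ whose entries are multiples of $1/Q$. A *label* is a pair $\ell=(x_\ell,w_\ell)\in\mathcal X\times\mathcal W$. It claims that player 1 can open with $x_\ell$ and earn at least $\langle w_\ell,y\rangle$ against every opponent with opening $y$.

**Backup.** The algorithm builds a set $\mathcal L_t(z)$ of labels for each $G_t(z)$. It accepts $(x,w)$ if there are a plan $\xi\in X_D$ and weights $\lambda_{e,\ell}\ge0$, for $\ell\in\mathcal L_{t+1}(z(e))$, such that
$$\xi^-=x,\qquad \sum_\ell\lambda_{e,\ell}\,x_\ell(\omega)=\xi(e^1,\omega)\quad\text{for all }e\text{ and }\omega\in\Omega_n, \tag{3}$$
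$$\langle U,\upsilon\rangle\ge\langle w,\upsilon^-\rangle\quad\text{for all }\upsilon\in X_D, \tag{4}$$
where
$$U(f,\omega)=\sum_{e:\,e^2=f}p(e)\sum_\ell\lambda_{e,\ell}\big(O^{-n}r(e)+w_\ell(\omega)\big).$$
Constraint (3) says that player 1's pending moves depend on $e$ only through $e^1$. Constraint (4) says that the claim is met. Dualizing the minimization over $\upsilon$ turns (3)–(4) into a linear program with $\mathrm{poly}(|G|,k)$ rows.

**Algorithm 1: Planning under delayed sharing**

1. Set $\mathcal L_{H+1}(z)=\mathcal X\times\{0\}$ for all $z$.
2. For $t=H,\dots,1$ and each $z$, let $\mathcal L_t(z)$ be the set of labels for which (3)–(4) is feasible. Store one solution for each.
3. Choose $(x,w)\in\mathcal L_1$ to maximize $\hat v=\min_{y\in X_n}\langle w,y\rangle$.
4. Return $\hat v$ and the strategy of this label, defined in Lemma C.2.

## 5 Theoretical Analysis

We now state the guarantees. Proofs are in Appendices B–D.

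**Theorem 1 (Upper bound).** For every $D\ge1$ and $\varepsilon\in(0,1/2]$, Algorithm 1 returns $\hat v\in[\mathrm{val}(G)-\varepsilon,\mathrm{val}(G)]$ and a controller that guarantees $\hat v$. Its running time and the number of controller states are at most
$$\mathrm{poly}(|G|)\cdot(Hk/\varepsilon)^{O(k)}.$$
The number $\hat v$ can also be computed in space $\mathrm{poly}(|G|,k,\log(1/\varepsilon))$.

For $D=1$ we have $k=1$, and the running time is polynomial. One more step of delay changes this.

**Theorem 2 (PSPACE-completeness).** For every fixed $D\ge2$, distinguishing $\mathrm{val}(G)\ge0.99$ from $\mathrm{val}(G)\le0.01$ is PSPACE-complete. Hardness holds for blind games with deterministic transitions and total reward in $\{0,1\}$. It also holds for such games with $A=4$ and $D=O(\log|G|)$.

For fixed $O,A,D$ and constant accuracy, Theorem 1 uses time and memory $|G|^{O(k)}$. The next theorem matches both bounds.

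**Theorem 3 (Optimal exponent).** There are constants $c_0,k_0>0$ such that the following hold for all fixed $O\ge1$, $A\ge4$ and $D\ge2$ with $k\ge k_0$.

(a) Under the Exponential Time Hypothesis, no algorithm distinguishes $\mathrm{val}(G)\ge0.99$ from $\mathrm{val}(G)\le0.01$ in time $O(|G|^{c_0k})$.

(b) Unconditionally, there are arbitrarily large games with $\mathrm{val}(G)\ge0.99$ in which one strategy of player 2 holds every controller with at most $|G|^{c_0k}$ states to expected reward $0.01$ or less.

A policy that stacks the last $L$ revealed records and its own unrevealed observations and actions is a controller with $|G|^{O(L+D)}$ states. Part (b) therefore forces $L=\Omega(k)$. The number of stacked frames must be exponential in the delay.

**Corollary 4 (Equilibria and learning).** Suppose a randomized polynomial-time algorithm takes a blind game with $D=2$ and, with probability $0.95$, outputs a $1/4$-CCE that can be simulated in polynomial time. Then $\mathrm{PSPACE}=\mathrm{BPP}$. With quasi-polynomial time in both places, PSPACE has randomized quasi-polynomial-time algorithms.

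A known model can be simulated, so this also applies to algorithms that learn from episodes.

**Corollary 5 (Observable games).** In the variant of Definition 2, the hardness in Theorem 2 holds for every fixed $D\ge2$, even with $\gamma=1$. Conversely, an $\varepsilon$-optimal strategy can be computed in time
$$\mathrm{poly}(|G|)\cdot(OA)^{O(\gamma^{-4}\log(SH/\varepsilon))}\cdot(Hk/\varepsilon)^{O(k)}.$$

## 6 Related Work

Delayed sharing has mostly been studied for cooperative teams. Witsenhausen (1971) conjectured a separation principle, Varaiya & Walrand (1978) showed that it holds for one step of delay and fails beyond, and Nayyar et al. (2011) gave structural results for all delays. Team problems are NP-hard even with a single stage (Tsitsiklis & Athans, 1985). A single zero-sum stage is a linear program, so our hardness has a different cause.

For games, Nayyar et al. (2014) obtain backward induction from strategy-independent beliefs. Liu & Zhang (2023), the closest work to ours, turn this into quasi-polynomial algorithms. Corollary 5 shows that their guarantee cannot extend to two-step delayed sharing unless PSPACE has quasi-polynomial-time algorithms. Scarf & Shapley (1957) and Kartik & Nayyar (2019) give recursions that do not need strategy independence. Algorithm 1 combines a recursion of this kind with the opponent value vectors used in subgame decomposition (Burch et al., 2014). Its contribution is a discretization with the optimal exponent.

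Papadimitriou & Tsitsiklis (1987) prove PSPACE-hardness for POMDPs by hiding a clause for the entire episode. Our games hide nothing for more than $D$ steps. Competing provers (Feige & Kilian, 1997) and scoring rules (Azar & Micali, 2012) are established ways to strengthen a weak verifier, and our transfers follow that tradition. For a single agent, Efroni et al. (2022) show that a short window suffices for learning when it determines the state. Theorem 3(b) shows that against an opponent, much more memory can be needed even though the state is revealed almost at once.

## 7 Conclusion

Zero-sum Markov games pass from polynomial time to PSPACE-completeness when the sharing delay grows from one step to two. The size $k$ of a pending plan determines the exponent of both planning time and strategy memory. Our lower bounds require four actions and use horizons polynomially large in the game size. We leave open the exact exponent for two or three actions, and the optimal dependence on $\gamma$ in Corollary 5.

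## Appendix A: Technical Background

**Complexity.** Deciding the truth of a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete (Stockmeyer & Meyer, 1973). The Exponential Time Hypothesis states that, for some $\delta_0>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\delta_0m})$ (Impagliazzo & Paturi, 2001).

**Azuma–Hoeffding inequality.** Let $Y_1,\dots,Y_R\in[-B,B]$ each have conditional mean at least $\tau>0$ given the past. Then $\Pr(\sum_iY_i\le0)\le\exp(-R\tau^2/(2B^2))$.

**Belief contraction (Golowich et al., 2022).** There is an absolute constant $C_1$ with the following property. In a $\gamma$-observable POMDP, let $\nu_h$ be the posterior of $s_h$ given the history. Let $\hat\nu_h$ be the posterior computed from the last $L$ steps and a uniform prior, with $\hat\nu_h=\nu_h$ for $h\le L+1$. If $\delta\in(0,1/2)$ and $L\ge C_1\gamma^{-4}\log(S/\delta)$, then $\mathbb E\|\nu_h-\hat\nu_h\|_1\le\delta$ for every $h$ and every history-dependent policy.

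## Appendix B: Proofs of the Lower Bounds

### B.1 One Block

Fix one player, called the *steering player*, and an arbitrary strategy of its opponent. Draw the opponent's random seed and all its observations in advance. Let $\mathcal F_h$ be generated by these, the earlier blocks, and the records of this block through step $h$. Put $\mathcal F_h=\mathcal F_0$ for $h<0$. By Definition 1,
$$\text{the opponent's actions and signals through step }h\text{ are }\mathcal F_{h-D}\text{-measurable.} \tag{5}$$
All expectations in this subsection are conditional on the earlier blocks. In slots, the steering player uses a fixed action for each pair of a letter and a bit, and sends the bit $0$ when it is not the speaker.

**Lemma B.1 (Steering).** Let $m_h\in\mathbb R^{2q}$ be targets with $\|m_h\|_\infty\le\eta$. Suppose that $m_h=0$ for $h\le2D$, and that $m_h$ is a function of the bits spoken at steps up to $h-2D$. Whatever bits it speaks, the steering player can draw its letters so that:

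1. at each step $h$, every letter has probability within $1/(2T|\Lambda_h|)$ of $1/|\Lambda_h|$;
2. for $h\ge D$, its signal at step $h$ has conditional mean $m_h$ given $\mathcal F_{h-n}$.

*Proof.* We define the rule at step $h$ by induction. It will depend only on $m_{1:h}$ and the player's own observations and letters, all of which the player knows. For $h<D$, use uniform letters.

Let $h\ge D$. Given $m_{1:h-1}$ and the player's observations and letters through step $h-n$, the earlier rules determine a distribution $p_h$ on contexts. These inputs are $\mathcal F_{h-n}$-measurable. The player's later observations and coins are independent of $\mathcal F_{h-n}$. Hence $p_h$ is the conditional law of the context given $\mathcal F_{h-n}$.

By claim 1 at earlier steps, and since $2^n\le k$,
$$p_h(\omega)\ge O^{-n}(2A)^{-(n-1)}\ge A/k^2 .$$
In context $\omega$, for each selected pair $(\omega,i)$, give the letters $2i-1$ and $2i$ the respective probabilities
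$$\frac1{|\Lambda_h|}+\frac{m_h(\omega,i)}{2p_h(\omega)},\qquad \frac1{|\Lambda_h|}-\frac{m_h(\omega,i)}{2p_h(\omega)} .$$
Give every other letter probability $1/|\Lambda_h|$. Each tilt has size at most $\eta k^2/(2A)=1/(2AT)$, which proves claim 1. Coordinate $(\omega,i)$ of the signal has conditional mean $p_h(\omega)\cdot m_h(\omega,i)/p_h(\omega)$, which proves claim 2. ∎

**Lemma B.2 (Commitment).**

(a) If player 1 always announces $\zeta'=\zeta$, it can draw its letters so that $\mathbb E\sum_h\Delta_h=0$ against every opponent.

(b) Player 2 can draw its letters so that $\mathbb E\sum_h\Delta_h\ge\theta\Pr(\zeta'\ne\zeta)$ against every opponent.

*Proof.* We have $\Delta_h=0$ for $h<t_1$, and $t_1\ge4D$. Since $v_j$ is fixed at step $t_j-2D$, the targets below satisfy the hypotheses of Lemma B.1.

(a) Player 1 steers with $m_h=\sum_{j\text{ open at }h}\phi_j(v_j)$. Then $\Pi_hm_h=m_h$. Because $\zeta'=\zeta$, we also have $m_h-m_{h-1}=u_h$.

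Now $\mathcal F_{h-D}=\mathcal F_{(h-1)-n}\subseteq\mathcal F_{h-n}$, and both $m_h$ and $m_{h-1}$ are $\mathcal F_{h-D}$-measurable. Lemma B.1 gives, for $h\ge t_1$,
$$\mathbb E[\Pi_h\alpha_h-\Pi_{h-1}\alpha_{h-1}-u_h\mid\mathcal F_{h-D}]=m_h-m_{h-1}-u_h=0 .$$
By (5), $\beta_h$ is $\mathcal F_{h-D}$-measurable. Hence $\mathbb E\Delta_h=0$.

(b) Let $g_j$ equal $\eta(-v_j,\frac12)$ in register $j$ and zero elsewhere. Player 2 steers with $m_h=\sum_{j:\,t_j\le h\le t_j'}g_j$. The vectors $\alpha_h$, $\alpha_{h-1}$ and $u_h$ are $\mathcal F_{h-n}$-measurable. This follows from (5), and remains true if player 1 has delay $D-1$. So we may replace $\beta_h$ by $m_h$ in the expectation of (1):
$$\mathbb E\sum_h\Delta_h=\mathbb E\sum_{j=1}^q\sum_{h=t_j}^{t_j'}\langle g_j,\ \Pi_h\alpha_h-\Pi_{h-1}\alpha_{h-1}-u_h\rangle .$$
Register $j$ is closed at steps $t_j-1$ and $t_j'$, so the terms involving $\alpha$ telescope to zero. Also, $u_h$ is nonzero in register $j$ only at $t_j$ and $t'_j$. By (2), the right side equals
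$$\mathbb E\sum_j\langle g_j,\phi_j(v_j')-\phi_j(v_j)\rangle=\frac{\eta^2}2\,\mathbb E\sum_j(v_j'-v_j)^2 .$$
If $\zeta'\ne\zeta$, then $|v_j'-v_j|\ge2^{-b}$ for some $j$. ∎

### B.2 The Full Game

**Lemma B.3 (Reduction).** For an absolute constant $C$, the game $G_\psi$ has size at most $(2^bk|\psi|)^C$ and can be built within that time. If $\psi$ is true, then $\mathrm{val}(G_\psi)\ge0.99$. If $\psi$ is false, then $\mathrm{val}(G_\psi)\le0.01$. For $O=1$, its transitions are deterministic.

*Proof.* Transitions may depend on the step, so they know the position within the block. The state stores:

- the current observations and the previous $n$ observations and actions of both players, with at most $(OA)^{2D}\le k^4$ possibilities;
- the last $b$ bits spoken;
- the name of the clause, and whether the announced part of $\zeta'$ satisfies it;
- the running score.

The running score is an integer multiple of $\theta/2$, and its absolute value is at most $RB$. Each of $T$, $1/\theta$ and $R$ is polynomial in $2^bk|\psi|$. This gives the size bound. The only randomness in a transition is the draw of new observations.

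Suppose $\psi$ is true. In each block, player 1 follows a winning strategy for the formula, announces $\zeta'=\zeta$, and steers as in Lemma B.2(a). Every clause is satisfied, so the score has conditional mean $\theta/2$.

Suppose $\psi$ is false. In each block, player 2 forces $\zeta$ to violate a clause, names that clause, and steers as in Lemma B.2(b). The announced assignment can satisfy the clause only if $\zeta'\ne\zeta$. The conditional mean of the score is therefore at most
$$\theta\big(\Pr(\zeta'\ne\zeta)-\tfrac12\big)-\theta\Pr(\zeta'\ne\zeta)=-\theta/2 .$$

In either case, apply Azuma–Hoeffding with $\tau=\theta/4$ to the scores or their negatives. The favored player loses with probability at most $\exp(-R\theta^2/(32B^2))\le e^{-5}<0.01$. ∎

**Proof of Theorem 2.** Given $\psi$ with $N$ variables, take $O=1$, $b=1$ and $q=N$. For fixed $D\ge2$, take $A=14N$. Alternatively, take $A=4$ and $D=1+\lceil\log_4(14N)\rceil$. In both cases $14q\le k\le\mathrm{poly}(N)$, so Lemma B.3 is a polynomial-time reduction. Membership in PSPACE follows from Theorem 1, because $k\le\mathrm{poly}(|G|)$ for fixed $D$. ∎

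**Proof of Theorem 3.** Let $q=\lfloor k/14\rfloor$. For $k\ge14$ we have $q\ge k/28$.

(a) Take a 3-CNF formula on $m$ variables with no repeated clauses. Put $b=\lceil m/q\rceil$, add unused variables to reach $qb$, and quantify all variables existentially. Since $k$ is fixed, the game has size and construction time at most $2^{28Cm/k}\mathrm{poly}(m)$. An algorithm with running time $O(|G|^{c_0k})$ would then decide satisfiability in time
$$\big(2^{28Cm/k}+2^{28Cc_0m}\big)\mathrm{poly}(m).$$
This contradicts the Exponential Time Hypothesis if $k_0>28C/\delta_0$ and $c_0<\delta_0/(28C)$.

(b) Let $\psi=\forall\zeta_1\cdots\forall\zeta_N\,(\zeta_1\vee\neg\zeta_1)$ with $N=qb$. This formula is true, so $\mathrm{val}(G_\psi)\ge0.99$. Let player 2 draw $\zeta$ uniformly in each block, name the only clause with the bit $0$, and steer as in Lemma B.2(b). Fix an $M$-state controller for player 1. Condition on all earlier blocks, including the controller's memory.

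We first bound $\Pr(\zeta'=\zeta)$. Consider the experiment in which player 2 uses uniform letters instead. By Lemma B.1, the probability of any event in the block is at most $(1+\frac1{2T})^T\le2$ times its probability in this experiment.

Let $W$ consist of the controller's memory after step $2D(N+c)$ and the last $D$ records at that time. These records are determined by their first state, observations and actions. So $W$ takes at most $MSk^4$ values. With uniform letters, the rest of the block is independent of $\zeta$ given $W$. In that experiment,
$$\Pr(\zeta'=\zeta)=2^{-N}\sum_{w}\sum_{\bar\zeta}\Pr(W=w\mid\zeta=\bar\zeta)\Pr(\zeta'=\bar\zeta\mid W=w)\le2^{-N}MSk^4 .$$

Suppose $M\le2^N/(8Sk^4)$. In the actual game we then have $\Pr(\zeta'=\zeta)\le1/4$. Each block has conditional mean score at most $\theta/2-3\theta/4=-\theta/4$. By Azuma–Hoeffding, player 1 wins with probability at most $e^{-5}$.

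Finally, keep $k$ fixed and let $b$ grow. For large $b$ we have $S\le|G_\psi|\le2^{2Cb}$ and $8k^4\le2^b$. If $k_0$ is large enough that $q\ge4C+2$, then
$$\frac{2^N}{8Sk^4}\ge2^{(q-2C-1)b}\ge2^{qb/2}\ge|G_\psi|^{k/(112C)} .$$
Taking $c_0\le1/(112C)$ completes the proof. ∎

**Proof of Corollary 4.** By deviating to an optimal strategy, either player can secure the value. So the expected reward of a $1/4$-CCE is within $1/4$ of the value. Run the algorithm on the game from Theorem 2 and simulate one play. If $\psi$ is true, the reward is $1$ with probability at least $0.95\cdot0.74>2/3$. If $\psi$ is false, this probability is at most $0.26+0.05<1/3$. ∎

## Appendix C: Proof of the Upper Bound

Write $J_{t,z}$ for the expected reward in $G_t(z)$. Strategies are defined at all information sets, including those of probability zero.

For $t\le H$, a strategy $\pi^i$ consists of a first-step rule and a continuation $\pi^{i,e}$ in $G_{t+1}(z(e))$ for each record $e$. Write $\kappa^i(e^i)$ for the probability that the first-step rule chooses $a^i$ on seeing $o^i$. The record $e$ is revealed at step $t+D=(t+1)+n$. Hence the only restriction on the continuations is that their rules for the first $n$ steps depend on $e$ only through $e^i$. Moreover,
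$$J_{t,z}(\pi^1,\pi^2)=\sum_ep(e)\kappa^1(e^1)\kappa^2(e^2)\big[r(e)+J_{t+1,z(e)}(\pi^{1,e},\pi^{2,e})\big]. \tag{6}$$

Every $\upsilon\in X_D$ can be written as $\upsilon(f,\omega)=\kappa^2(f)y^f(\omega)$ with $y^f\in X_n$. The entries of $y^f$ sum to $O^n$, so
$$\langle U,\upsilon\rangle=\sum_ep(e)\kappa^2(e^2)\sum_\ell\lambda_{e,\ell}\big[r(e)+\langle w_\ell,y^{e^2}\rangle\big]. \tag{7}$$

**Lemma C.1 (Linearity and rounding).** Let $\pi$ be a strategy of player 1 in $G_t(z)$ with opening $x$.

(a) There is $w_\pi\in[0,H]^{\Omega_n}$ such that, for every $y\in X_n$, the minimum of $J_{t,z}(\pi,\pi^2)$ over strategies $\pi^2$ with opening $y$ equals $\langle w_\pi,y\rangle$. The minimum can be attained with any prescribed rules that realize $y$.

(b) There is a random $\tilde x\in\mathcal X$ with $\mathbb E\tilde x=x$ such that replacing the opening of $\pi$ by $\tilde x$ changes its payoff against every opponent by at most $Hk^2/Q$.

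*Proof.* (a) Nothing is shared in the first $n$ steps, so $J_{t,z}(\pi,\pi^2)=\sum_\omega y(\omega)F(\omega)$. To define $F(\omega)$, let player 2 take the actions in $\omega$ and then follow $\pi^2$. Then $F(\omega)\in[0,H]$ is the expectation of the total reward times the indicator that player 2's first $n$ observations match $\omega$. It depends on $\pi^2$ only through the rules used after $\omega$. By perfect recall, these rules can be chosen separately for each $\omega$. Let $w_\pi(\omega)$ be the minimum of $F(\omega)$.

(b) Consider a decision distribution with cumulative sums $K(0)=0,\dots,K(A)=1$. Draw $V$ uniformly from $[0,1)$, and give action $a$ the probability
$$\big(\lfloor QK(a)+V\rfloor-\lfloor QK(a-1)+V\rfloor\big)/Q .$$
This is an unbiased rounding to a distribution, and it moves each probability by at most $1/Q$. Apply it independently at all decision points of the opening. Each entry of $\tilde x$ is a product of $n$ independent factors. So $\mathbb E\tilde x=x$ and $\|\tilde x-x\|_1\le kn/Q\le k^2/Q$. As in (a), the payoff is linear in player 1's opening, with coefficients in $[0,H]$. ∎

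**Lemma C.2 (Soundness).** For each $(x,w)\in\mathcal L_t(z)$, player 1 has a strategy with opening $x$ that earns at least $\langle w,y\rangle$ against every opponent with opening $y$.

*Proof.* We use backward induction. For $t=H+1$, play $x$.

For $t\le H$, take the stored solution $(\xi,\lambda)$. Play the plan $\xi$ for the first $D$ steps, so the opening is $\xi^-=x$. At step $t+D$ the record $e$ arrives. Let $\omega$ be player 1's own observations and actions at steps $t+1,\dots,t+n$. Draw a label $\ell$ with probability
$$\lambda_{e,\ell}\,x_\ell(\omega)/\xi(e^1,\omega).$$
These probabilities sum to one by (3). From then on, follow the strategy $\sigma_\ell$ of that label in $G_{t+1}(z(e))$, as though it had opened with $\omega$.

Along any play, the probability contributed by player 1's choices through the draw of $\ell$ is
$$\xi(e^1,\omega)\cdot\frac{\lambda_{e,\ell}\,x_\ell(\omega)}{\xi(e^1,\omega)}=\lambda_{e,\ell}\,x_\ell(\omega).$$
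If $\xi(e^1,\omega)=0$, this probability and $\lambda_{e,\ell}x_\ell(\omega)$ both vanish. Since $x_\ell$ is the opening of $\sigma_\ell$, the payoff against $\pi^2$ is
$$\sum_ep(e)\kappa^2(e^2)\sum_\ell\lambda_{e,\ell}\big[r(e)+J_{t+1,z(e)}(\sigma_\ell,\pi^{2,e})\big].$$
Let $\upsilon$ be the plan of $\pi^2$ for the first $D$ steps. By induction and (7), the payoff is at least $\langle U,\upsilon\rangle$. By (4), this is at least $\langle w,\upsilon^-\rangle=\langle w,y\rangle$. ∎

**Lemma C.3 (Completeness).** Let $\varepsilon_t=2(H+1-t)Hk^2/Q$. For every strategy $\pi$ of player 1 in $G_t(z)$ with opening $x\in\mathcal X$, there is $(x,w)\in\mathcal L_t(z)$ such that
$$\langle w,y\rangle\ge\langle w_\pi,y\rangle-\varepsilon_t\quad\text{for all }y\in X_n .$$

*Proof.* For $t=H+1$ we have $w_\pi=0$, and the claim holds. Let $t\le H$, and put $\delta=\varepsilon_{t+1}+Hk^2/Q\le1$. Let $\xi$ be the plan of $\pi$ for the first $D$ steps.

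For each $e$, round the opening of the continuation $\pi^e$ by Lemma C.1(b), and apply the induction hypothesis to the result. This gives a random label $\ell(e)\in\mathcal L_{t+1}(z(e))$. The mean of $x_{\ell(e)}$ is the opening of $\pi^e$, and
$$\langle w_{\ell(e)},y\rangle\ge\langle w_{\pi^e},y\rangle-\delta\quad\text{for all }y\in X_n .$$
Set $\lambda_{e,\ell}=\kappa^1(e^1)\Pr(\ell(e)=\ell)$. Then (3) holds exactly. By (7), every $\upsilon\in X_D$ satisfies
$$\langle U,\upsilon\rangle\ge\sum_ep(e)\kappa^1(e^1)\kappa^2(e^2)\big[r(e)+\langle w_{\pi^e},y^{e^2}\rangle\big]-\delta .$$

For each $e$, choose a continuation of player 2 with opening $y^{e^2}$ that attains $\langle w_{\pi^e},y^{e^2}\rangle$. Use the same opening rules whenever $e^2$ is the same. Together with $\kappa^2$, these continuations form a valid strategy with opening $\upsilon^-$. By (6), the sum above is its payoff against $\pi$. Therefore
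$$\langle U,\upsilon\rangle\ge\langle w_\pi,\upsilon^-\rangle-\delta .$$

Obtain $w$ by subtracting $\delta O^{-n}$ from each entry of $w_\pi$ and rounding down to a multiple of $1/Q$. Then $w\in\mathcal W$ and (4) holds. The total loss is at most $\delta+O^n/Q\le\varepsilon_t$. ∎

**Proof of Theorem 1.** *Accuracy.* By Lemma C.2, the returned strategy guarantees $\hat v$, so $\hat v\le\mathrm{val}(G)$. Now round the opening of an optimal strategy and apply Lemma C.3. This gives
$$\hat v\ge\mathrm{val}(G)-Hk^2/Q-2H^2k^2/Q\ge\mathrm{val}(G)-\varepsilon .$$

*Time.* An opening has $\sum_{j=1}^n(OA)^j\le2k$ decision probabilities. So the number of labels is at most
$$\Gamma=(Q+1)^{2k}\big((H+2)Q+1\big)^k=(Hk/\varepsilon)^{O(k)}.$$
The algorithm solves $O(HSA^2\Gamma)$ linear programs, each of size $\mathrm{poly}(|G|,k,\Gamma)$.

*Memory.* The strategy of Lemma C.2 stores its current $z$, its current label, and its own last $D$ observations and actions. This takes at most $SA^2(OA)^D\Gamma$ states.

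*Space.* In standard form, the program (3)–(4) has $m=\mathrm{poly}(|G|,k)$ equality constraints. If it is feasible, it has a basic solution with at most $m$ nonzero weights $\lambda_{e,\ell}$. To test a label, enumerate all sets of at most $m$ pairs $(e,\ell)$. For each set, test $\ell\in\mathcal L_{t+1}(z(e))$ recursively, and solve the program restricted to those weights. A label has $O(k\log(HQ))$ bits, and the recursion has depth $H$. Enumerating the labels at $t=1$ then gives $\hat v$ within the stated space. ∎

## Appendix D: Observable Games

**Proof of Corollary 5.** *Hardness.* Take a blind game from Theorem 2, and identify its states with $\mathbb Z_S$. At each step, draw $o_h^1$ uniformly from $\mathbb Z_S$ and set $o_h^2=s_h-o_h^1$. The joint observation determines the state, so $\gamma=1$, and the shared history determines the past records.

Let one player use an optimal strategy of the blind game, ignoring its own observations except to recover the shared states. The opponent's observations are then independent uniform coins. Once a state is revealed, the opponent can compute the other observation from it. So every strategy of the opponent can be simulated in the blind game. This applies to both players, so the two games have the same value.

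*Algorithm.* Put $\delta=\varepsilon/(8H^2)$ and $L=\lceil C_1\gamma^{-4}\log(S/\delta)\rceil$. Define a game $G'$ whose state at step $h$ is $o_h$ together with the previous $L$ joint observations and actions. This state determines $\hat\nu_h$, which we define arbitrarily on impossible windows. In $G'$, the reward and the law of the next joint observation are computed as though $s_h\sim\hat\nu_h$. Revealing the state of $G'$ after $D$ steps adds no information, so $G$ and $G'$ have the same strategies.

A strategy pair is a history-dependent policy on joint observations and actions, so belief contraction applies to it. Couple the two games step by step. Their histories separate with probability at most $\sum_h\mathbb E\|\nu_h-\hat\nu_h\|_1\le H\delta$. Replacing $\nu_h$ by $\hat\nu_h$ in the rewards changes the expected total by at most $H\delta$. Hence the payoff of every strategy pair differs between the games by at most $2H^2\delta=\varepsilon/4$.

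An $\varepsilon/2$-optimal strategy for $G'$ is therefore $\varepsilon$-optimal for $G$. The game $G'$ has at most $(OA)^{2(L+1)}$ states at each step, and Theorem 1 gives the stated running time. ∎
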